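# Semi-Infinite Wave Filters Have a Closed Form After a Half-Step Shift, but Not Without It

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral filtering convolves a time series with eigenvectors of the Hankel matrix with entries $h(i+j)$, where $h(s)=2/(s^3-s)$. We ask whether these wave filters can be written down explicitly, and answer the question for the semi-infinite matrices $h(i+j+\theta)$ with $-1<\theta<3/2$. Their filters have generating functions expressible by quadratures exactly when $\theta=\pm1/2$. For these two shifts we give every eigenvalue as the root of an explicit equation, and every unit eigenvector by one formula. For no shift does a filter satisfy a linear recurrence with polynomial coefficients. The original filters ($\theta=0$) thus have no closed form in either sense, but they can be replaced at little cost. At horizon $T$, the mean-square reconstruction error of $k+1$ explicit filters exceeds that of the best $k$ filters by at most $1/(4T^2)$.

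## BACKGROUND

### Field

This work concerns the fixed filter banks used to predict linear dynamical systems, and the exact diagonalization of Hankel matrices.

### Background of the Problem

Hazan, Singh and Zhang [1] build their predictor from the top eigenvectors of the $T\times T$ matrix $Z_T=(h(i+j))$. These are hard to compute, because $Z_T$ is exponentially ill-conditioned. The authors observe that $Z_T$ is a combination of three Hilbert matrices, each of which commutes with a tridiagonal matrix found by Grünbaum [3]. On this basis they suggest, without proof, generating filters from a Sturm–Liouville equation. Their suggestion raises a prior question: *is there an exact description of the wave filters, by an equation of this kind or by a formula?*

Hankel matrices are usually diagonalized through a commuting operator [3, 4]. For matrices like $Z_T$, the results I know are estimates. Beckermann and Townsend [6] bound the eigenvalues, and Widom [5] found the leading behavior $\log\sigma_j\sim-c\sqrt j$ for entries that decay like a power.

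The matrix $G$ solved below has appeared in two places. It is the variant of $Z_T$ used for negative eigenvalues in spectral state space models [2]. Also, $G/(32\pi)$ is the Hankel form of the Fermi-gas operator of the $N_f=4$ matrix model of M2-branes. Grassi and Mariño [7] studied the spectra of that family numerically and semiclassically, and remarked that no exact quantization condition seemed available for general $N_f$. Hatsuda and Okuyama [8] fitted its instanton corrections to exactly computed partition functions.

Our construction borrows an idea from Kashaev and Sergeev [9] and from Mariño and Zakany [10]. For a different operator, they treat a difference equation with periodic coefficients by exponentials of integrals on its spectral curve.

## SUMMARY

Theorem 1 diagonalizes the two half-shifted matrices exactly. The key step is a change of gauge that makes the eigenvalue problem periodic. Corollary 2 reads off the power spectrum of every resulting filter.

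Theorem 3 shows that the half shift is essential. At $\theta=0$, the monodromy of a filter's generating function excludes both quadratures and recurrences.

Theorem 4 returns to the original matrix. Its eigenvalues interlace the explicit ones, so the explicit filters can stand in for its own.

## DETAILED DESCRIPTION

### Definitions

Let $\mu(\alpha)=((\alpha-1)\alpha^{t-1})_{t\ge1}$. For $\theta>-1$, the matrix

$$Z^{[\theta]}=\big(h(i+j+\theta)\big)_{i,j\ge1}=\int_0^1\mu(\alpha)\mu(\alpha)^\top\alpha^\theta\,d\alpha$$

is positive definite and trace class on $\ell^2$. Write $Z=Z^{[0]}$ and $Z^\pm=Z^{[\pm1/2]}$. Then $Z_T$ is the leading block of $Z$. The $j$-th largest eigenvalue is denoted $\sigma_j(\cdot)$.

A **filter** is an eigenvector $\phi\in\ell^2$. Its **generating function** is $F(z)=\sum_{t\ge1}\phi(t)z^{t-1}$.

A function is **expressible by quadratures** if it is obtained from constants and $z$ by finitely many arithmetic operations, compositions, exponentiations, differentiations and integrations. This includes logarithms and radicals.

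The **two-sided matrix** is

$$G_{st}=\int_{-1}^1(1-w^2)^2w^{s+t}\,dw,\qquad s,t\ge0 .$$

Substituting $\alpha=w^2$ shows that $G=Z^-\oplus Z^+$, with $Z^-$ on the even indices and $Z^+$ on the odd ones.

For $a\ge4$, define $\beta=\beta(a)$ by the linear equation

$$\int_0^{\pi/2}\frac{\beta-\frac12\sin^2t}{\sqrt{a^2-\sin^4t}}\,dt=\frac1\pi\int_0^{\pi/2}\operatorname{arccosh}\frac a{\sin^2t}\,dt. \tag{1}$$

Put

$$N(\xi)=\beta-\frac{2a}\pi\,\xi\coth\xi+\frac12\sinh^2\xi,\qquad R(\xi)=\sqrt{a^2-\sinh^4\xi}.$$

The square root is the principal one, on $\Omega=\{\xi:\sinh^4\xi\notin[a^2,\infty)\}$. Let $\xi_0,\xi_1>0$ satisfy $\sinh^2\xi_0=\cosh^2\xi_1=a$, and let $b_1=\xi_1+i\pi/2$. The **branch points** are $\pm\xi_0+i\pi\mathbb Z$ and $\pm b_1+i\pi\mathbb Z$. The domain $\Omega$ is the plane slit horizontally outward from these points, so it is simply connected. The function $R$ is even and $i\pi$-periodic.

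The **phase** and the **total phase** are

$$\Theta(\xi)=\int_0^\xi\frac NR,\qquad \Phi(a)=\Theta(\xi_0).$$

Throughout, $L=\log(8a)$.

### Description

#### The explicit filter bank

> **Algorithm 1** (closed-form filters). For $j=1,\dots,k$:
> 1. Set $n=2j-2$ and solve $\Phi(a)=(n+1)\pi/2$ for $a>4$.
> 2. Output the eigenvalue $4\pi/a$.
> 3. Output the filter whose $t$-th entry is the coefficient of $z^{2t-2}$ in (2).

**Theorem 1 (Main).** *For each $n\ge0$, the equation $\Phi(a)=(n+1)\pi/2$ has exactly one root $a_n>4$. The eigenvalues of $G$ are $\lambda_0>\lambda_1>\cdots$, where $\lambda_n=4\pi/a_n$. With $a=a_n$, a unit eigenvector $v$ for $\lambda_n$ is given by*

$$\sum_{t\ge0}v_tz^t=\sqrt{\frac{32(a^2-1)}{2\beta-1}}\;\frac{\cos\big(\Theta(\xi)-n\pi/2\big)}{(1-z^2)^{3/2}\,R(\xi)},\qquad \xi=\log\frac{1+z}{1-z},\quad |z|<1. \tag{2}$$

*The right side extends holomorphically across the slits. The $j$-th eigenpair of $Z^-$ is $(\lambda_{2j-2},(v_{2t-2})_{t\ge1})$, with $n=2j-2$. That of $Z^+$ is $(\lambda_{2j-1},(v_{2t-1})_{t\ge1})$, with $n=2j-1$.*

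We use three lemmas. The first consists of calculus estimates, and its proof is deferred to the end.

**Lemma 1.** *For $a\ge4$, we have $N>0$ on $\mathbb R$, and*

$$\Big|\Phi(a)-\frac{L^2}{4\pi}+\frac\pi{48}\Big|\le\frac L{2a}.$$

The only poles of $N/R$ in $\Omega$ are at $i\pi m$ for integers $m\ne0$, with residue $-2im$. Hence $Y=e^{i\Theta}$ is meromorphic on $\Omega$, with order $2m$ at $i\pi m$ and no other zeros or poles. Also $Y(-\xi)=1/Y(\xi)$. Put

$$y=\frac{a-R}{\sinh^2\xi},\qquad\text{so that}\qquad y^{-1}=\frac{a+R}{\sinh^2\xi},\qquad \frac{y'}y=\frac{2a\coth\xi}R .$$

**Lemma 2.** *We have $\Theta(i\pi/2)=\frac i2\operatorname{arccosh}a$ and $Y(\xi+i\pi)=-y(\xi)Y(\xi)$.*

*Proof.* The derivative of $\operatorname{arccosh}(a/\sin^2t)$ is $-2a\cot t/R(it)$. Integrating the right side of (1) by parts therefore gives

$$\int_0^{\pi/2}\frac{N(it)}{R(it)}\,dt=\tfrac12\operatorname{arccosh}a,$$

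which is the first claim.

Since $N(\xi+i\pi)-N(\xi)=-2ia\coth\xi$, the quotient $Y(\xi+i\pi)/Y(\xi)$ has the same logarithmic derivative as $y$. It thus equals $cy$ for a constant $c$. At $\xi=-i\pi/2$ the quotient is $Y(i\pi/2)^2=e^{-\operatorname{arccosh}a}$, while $y=-e^{-\operatorname{arccosh}a}$. So $c=-1$. ∎

The next lemma explains why a single condition on $a$ will suffice.

**Lemma 3.** *We have $\Theta(b_1)=\Phi(a)$, and*

$$\operatorname{Im}\Theta(u+i\pi/2)=\tfrac12\operatorname{arccosh}(a/\cosh^2u)\qquad(0\le u\le\xi_1). \tag{3}$$

*Proof.* On the line $\xi=u+i\pi/2$ we have $\operatorname{Im}N=-a\tanh u$ and $R^2=a^2-\cosh^4u$. Both sides of (3) therefore have the same derivative, and they agree at $u=0$ by Lemma 2. In particular, $\Theta(b_1)$ is real.

Consider the half-strip $\operatorname{Re}\xi>0$, $0<\operatorname{Im}\xi<\pi/2$, which $\sinh^2$ maps onto the upper half-plane. On its lower edge beyond $\xi_0$ we have $R=-i|R|$, so $\operatorname{Re}\Theta=\Phi(a)$ there. On its upper edge beyond $b_1$ we have $R=i|R|$. Along that edge, $\operatorname{Re}\Theta$ changes in total by

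$$-\int_{\xi_1}^\infty\frac{a\tanh u\,du}{\sqrt{\cosh^4u-a^2}}=-\frac\pi4 .$$

At the far end of the half-strip, $R/\sinh^2\xi\to-i$, so $\Theta'\to i/2$. Crossing from the lower edge to the upper edge there changes $\Theta$ by $-\pi/4+o(1)$. Comparing the two routes gives $\Theta(b_1)-\pi/4=\Phi(a)-\pi/4$. ∎

**Proof of Theorem 1.** The function $\Phi$ is continuous, and Lemma 1 gives $\Phi(4)<\pi/2$ and $\Phi(a)\to\infty$. So a root $a>4$ exists. Fix any root, and set

$$X=i^{-n}Y,\qquad \chi=\frac{X+X^{-1}}{2R}=\frac{\cos(\Theta-n\pi/2)}R .$$

*Step 1: the slits close.* By Lemma 3, $X^2=-1$ at $\xi_0$ and at $b_1$. Since $y=\pm1$ at branch points, Lemma 2 and the relation $Y(-\xi)=1/Y(\xi)$ give $X(b)^2=-1$ at every branch point $b$.

On the two sides of the slit from $b$, the values of $R$ are opposite, and so are the values of $\Theta-\Theta(b)$. Crossing a slit therefore replaces

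$$(R,\,y,\,X)\quad\text{by}\quad(-R,\,y^{-1},\,-X^{-1}). \tag{4}$$

This leaves $\chi$ unchanged. Near $b$, the numerator of $\chi$ is $O(|\xi-b|^{1/2})$, so $\chi$ is bounded. Thus $\chi$ is meromorphic on $\mathbb C$. Its only poles in $|\operatorname{Im}\xi|<2\pi$ are at $\pm i\pi$, and they have order at most two. By Lemma 2,

$$\chi(\xi+i\pi)+\chi(\xi-i\pi)=-(y+y^{-1})\chi=-\frac{2a}{\sinh^2\xi}\,\chi(\xi).$$

*Step 2: an eigenvector.* The function $\psi=\cosh^2(\xi/2)\chi$ is holomorphic in $|\operatorname{Im}\xi|<2\pi$. Since $\cosh^2((\xi\pm i\pi)/2)=-\sinh^2(\xi/2)$,

$$\psi(\xi+i\pi)+\psi(\xi-i\pi)=\tfrac a2\operatorname{sech}^4(\xi/2)\,\psi(\xi). \tag{5}$$

As $|\operatorname{Re}\xi|\to\infty$ in $|\operatorname{Im}\xi|\le\pi$, we have $|\Theta'|=\frac12+O(|\xi|e^{-2|\operatorname{Re}\xi|})$. Hence $X^{\pm1}=O(e^{|\operatorname{Re}\xi|/2})$ and $\psi=O(e^{-|\operatorname{Re}\xi|/2})$.

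We may therefore take Fourier transforms in (5) and shift contours. The left side becomes $2\cosh(\pi p)\hat\psi(p)$. The transform of $1/(2\cosh(\xi/2))$ is $\pi/\cosh(\pi p)$, so

$$\frac{4\pi}a\,\psi(\xi)=\int_{\mathbb R}\frac{\operatorname{sech}^4(\eta/2)\,\psi(\eta)}{2\cosh((\xi-\eta)/2)}\,d\eta .$$

Put $z=\tanh(\xi/2)$, $w=\tanh(\eta/2)$ and $f(z)=\cosh^3(\xi/2)\chi(\xi)$. Then $f$ is holomorphic and bounded on the unit disc, and the last equation reads

$$\frac{4\pi}a f(z)=\int_{-1}^1\frac{(1-w^2)^2f(w)}{1-zw}\,dw. \tag{6}$$

Expanding in $z$, the Taylor coefficients $\tilde v_t$ of $f$ are $O(t^{-3})$ and satisfy $G\tilde v=(4\pi/a)\tilde v$.

*Step 3: its index.* By Lemma 1, $\Theta$ increases from $-(n+1)\pi/2$ to $(n+1)\pi/2$ on $[-\xi_0,\xi_0]$. So $\chi$ has exactly $n$ zeros in the interior of this interval. For $\xi>\xi_0$,

$$\chi(\xi)=\frac1{|R|}\sinh\int_{\xi_0}^\xi\frac N{|R|}>0,$$

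and the limit at $\xi_0$ is positive. Since $\chi(-\xi)=(-1)^n\chi(\xi)$, the function $f$ has exactly $n$ zeros in $(-1,1)$.

We now use Kellogg's theorem [11]. Let $K$ be a continuous symmetric kernel on a compact interval, with $\det K(x_i,w_j)>0$ for all increasing tuples of interior points. Then its nonzero eigenvalues are positive and simple. Numbered from zero in decreasing order, the $n$-th has an eigenfunction with exactly $n$ interior zeros.

The kernel $K(x,w)=(1-x^2)(1-w^2)/(1-xw)$ on $[-1,1]$ qualifies, by Cauchy's determinant formula. The map $\mathcal Av=(1-w^2)\sum v_tw^t$ from $\ell^2$ to $L^2(-1,1)$ is injective, and $G=\mathcal A^*\mathcal A$, $K=\mathcal A\mathcal A^*$. So $4\pi/a$ is the $n$-th eigenvalue of $G$.

This proves that the root is unique and that no eigenvalue is missed. The parity of $\chi$ gives the statements about $Z^\pm$.

*Step 4: its norm.* Changing variables gives $(4\pi/a)\|\tilde v\|^2=\langle G\tilde v,\tilde v\rangle=\frac12\int_{\mathbb R}\chi^2$. Define

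$$\Gamma=\frac{\sinh^2\xi}{2R^3}\big(yX^{-2}-y^{-1}X^2\big)+\frac{2\xi}{i\pi R^2}.$$

By (4), $\Gamma$ is meromorphic. By Lemma 2, $\Gamma(\xi+i\pi)-\Gamma(\xi)=4\chi^2$. In the strip $-\pi/4\le\operatorname{Im}\xi\le3\pi/4$, it decays exponentially and has poles only at the four branch points $\pm\xi_0$ and $\pm\xi_1+i\pi/2$.

Near such a point $b$, the bracket equals $2y(b)\sinh\int_b^\xi(2iN-2a\coth)/R$. Also $y(b)\sinh^2b=a$ and $R^2\sim-4a^2\coth b\,(\xi-b)$. Hence

$$\operatorname{Res}_b\Gamma=\frac{iN(b)-a\coth b}{4a^3\coth^2b}+\frac{ib}{2\pi a^2\coth b}
=\frac{i(\beta+\frac12\sinh^2b)\tanh^2b}{4a^3}-\frac{\tanh b}{4a^2}.$$

The last terms cancel in pairs. At the four points, $(\sinh^2b,\tanh^2b)$ takes the values $(a,\frac a{a+1})$ and $(-a,\frac a{a-1})$, twice each. Therefore

$$4\int_{\mathbb R}\chi^2=-2\pi i\sum_b\operatorname{Res}_b\Gamma=\frac{\pi(2\beta-1)}{a(a^2-1)} .$$

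So $\|\tilde v\|^2=(2\beta-1)/(32(a^2-1))$. Since $\cosh^3(\xi/2)=(1-z^2)^{-3/2}$, this is (2). ∎

#### The shape of the filters

Above a cutoff frequency, all the explicit filters have nearly the same power spectrum up to scale, that of $1/f$ noise. They differ there mainly in phase.

**Corollary 2.** *Let $\phi$ be the unit filter of $Z^\pm$ with eigenvalue $4\pi/a$, and let $F$ be its generating function. If $0<\omega\le\pi$ and $m:=a\sin^2(\omega/2)>1$, then*

$$\frac m{m+1}\ \le\ \frac{a(2\beta-1)}{2(a^2-1)}\,\sin(\omega/2)\,|F(e^{i\omega})|^2\ \le\ \frac m{m-1}.$$

*Proof.* The coefficients in (2) are summable, so $|F(e^{i\omega})|$ is the modulus of (2) at $z=e^{i\omega/2}$. There $\xi=u+i\pi/2$ with $\cosh u=1/\sin(\omega/2)$. Also $|1-z^2|=2\sin(\omega/2)$ and $R^2=a^2(1-m^{-2})$.

By (3), $|\cos(\Theta-n\pi/2)|^2=(m+c)/2$ for some $c\in[-1,1]$. The middle expression therefore equals $(1+c/m)/(1-m^{-2})$. ∎

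#### Why the shift is needed

**Theorem 3.** *Let $\theta>-1$, and let $\phi$ be any filter of $Z^{[\theta]}$.*

*(a) If $\theta\notin\frac12+\mathbb Z$, the generating function of $\phi$ is not expressible by quadratures.*

*(b) For every $\theta$, the sequence $\phi$ satisfies no nontrivial linear recurrence with polynomial coefficients, even for large $t$ only.*

*(c) Fix $r$ and $d$. For all sufficiently large $T$, the following holds. If $J$ commutes with $Z_T$, has bandwidth at most $r$, and each of its diagonals is a polynomial of degree at most $d$ in the row index, then $J$ is scalar. The polynomials may depend on $T$.*

*Proof.* Let $\sigma>0$ be the eigenvalue. Then

$$\sigma F(z)=\int_0^1\frac{(1-\alpha)^2\alpha^\theta F(\alpha)}{1-z\alpha}\,d\alpha ,$$

so $F$ is holomorphic off $[1,\infty)$. Using the principal power, put

$$H(z)=z^{-\theta}F(1/z),\qquad \tau=e^{2\pi i\theta},\qquad p(z)=\frac{2\pi i}\sigma\,\frac{(z-1)^2}{z^3},\qquad q(z)=-p(1/z).$$

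The Plemelj formula gives $F_+-F_-=pH$ on $(1,\infty)$, where $\pm$ denotes limits from above and below. Substituting $1/z$ for $z$ gives $H_+-H_-=qF$ on $(0,1)$. On $(-\infty,0)$ we have $H_-=\tau H_+$. There are no other jumps.

So the column $(F,H)^\top$ continues from the upper half-plane along every path in $\mathbb C\setminus\{0,1\}$. Consider the two loops that descend through $(1,\infty)$ or through $(0,1)$ and return through the negative axis. They generate the fundamental group, and they multiply the column by

$$A=\begin{pmatrix}1&\tau p\\0&\tau\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\q&\tau\end{pmatrix},$$

respectively. Direct calculation gives $\det(BA^{-1})=1$ and

$$\operatorname{tr}(BA^{-1})=2-pq,\qquad \det(AB-BA)=-\tau pq\big(\tau pq+(\tau-1)^2\big),\qquad pq=\frac{4\pi^2(1-z)^4}{\sigma^2z^2}. \tag{7}$$

*(a)* By (7), $A$ and $B$ have no common eigenvector over $\mathbb C(z)$. So $F$ and $H$ are linearly independent over $\mathbb C(z)$. Both $F$ and $F+\tau pH$ are branches of $F$. A loop therefore fixes all branches of $F$ exactly when its matrix is the identity. Thus the monodromy group of $F$ is isomorphic to $\langle A,B\rangle$.

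Evaluate the entries at a point $z_0\ne0$ where $pq=5$. This maps $\langle A,B\rangle$ onto a group of Möbius transformations with three properties.

- It contains a loxodromic element, since $BA^{-1}$ has trace $-3$.
- It has no common fixed point, by (7) and $|\tau-1|^2\le4$.
- It preserves no pair of points. A map exchanging two points has trace zero, whereas $\operatorname{tr}A=\operatorname{tr}B=1+\tau\ne0$. Both generators would therefore have to fix both points.

The group is thus non-elementary. Such a group contains two loxodromic elements with disjoint fixed points [13, §5.1], and high powers of these generate a free group of rank two. So the monodromy group is not solvable. By Khovanskii's theorem [12, Ch. 5], a function expressible by quadratures has a solvable monodromy group.

*(b)* Let $\mathcal M$ denote continuation along the loop with matrix $BA^{-1}$. It fixes rational functions. By Cayley–Hamilton,

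$$(\mathcal M+\mathcal M^{-1})^kF=(2-pq)^kF\qquad(k\ge0).$$

Since $pq$ is not constant, the branches of $F$ span an infinite-dimensional complex vector space. A polynomial recurrence would make $F$ satisfy a nonzero homogeneous linear differential equation with polynomial coefficients [14]. All branches would then lie in its finite-dimensional solution space, a contradiction.

*(c)* The top eigenvalues of $Z_T$ and $Z$ are simple, by Perron–Frobenius. Extended by zeros, $Z_T\to Z$ in norm. So the positive unit top eigenvectors $\phi_T$ converge to a filter $\phi$ of $Z$.

A commuting $J$ satisfies $(J-\gamma I)\phi_T=0$ for some $\gamma$. If $J$ is not scalar, the rows $r<t\le T-r$ of this equation form a nontrivial recurrence of bounded order and degree. Suppose this happens for infinitely many $T$. Normalize the coefficient vectors and pass to a convergent subsequence. The limit is a nontrivial recurrence for $\phi$, contradicting (b). ∎

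Grünbaum's matrix has polynomial diagonals, so part (c) excludes an analogue of it for $Z_T$ at large $T$.

The condition in (a) also explains Theorem 1. When $\tau=-1$, both $A$ and $B$ are involutions, and the monodromy group is dihedral.

#### Replacing the original filters

For a subspace $V\subseteq\mathbb R^T$, let

$$\mathcal E_T(V)=\int_0^1\operatorname{dist}(\mu_T(\alpha),V)^2\,d\alpha,$$

where $\mu_T$ is $\mu$ truncated to $T$ entries. This is the reconstruction error in [1, Lemma C.1]. Among $k$-dimensional subspaces, the top $k$ wave filters minimize it, with value $\sum_{j>k}\sigma_j(Z_T)$.

**Theorem 4.** *For every $j\ge1$,*

$$32\pi e^{-2\pi\sqrt{j+1/24}}\ \le\ \lambda_{2j-1}\ \le\ \sigma_j(Z)\ \le\ \lambda_{2j-2}\ \le\ 32\pi e^{-2\pi\sqrt{j-1/2}} .$$

*For all $k$ and $T$, let $V$ be spanned by the first $k+1$ filters of Algorithm 1, truncated to $T$ entries. Then*

$$\mathcal E_T(V)\le\sum_{j>k}\sigma_j(Z_T)+\frac1{4T^2}.$$

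*Proof.* Since $\alpha^{1/2}\le1\le\alpha^{-1/2}$, we have $Z^+\preceq Z\preceq Z^-$. The min–max principle gives the two inner inequalities.

Next, $\operatorname{tr}G=4/3$ and $\lambda_0\ge G_{00}=16/15$. For $n\ge1$ this gives $\lambda_n\le4/15$, so $a_n\ge15\pi$ and $L/(2a_n)<\pi/48$. Lemma 1 then yields

$$2\pi^2(n+1)\le L^2\le2\pi^2(n+\tfrac{13}{12}).$$

As $\lambda_n=32\pi e^{-L}$, the outer inequalities follow, except the one for $\lambda_0$. For that one,

$$\lambda_0\le\operatorname{tr}Z^-=\int_{-1}^1\frac{1-w^2}{1+w^2}\,dw=\pi-2<32\pi e^{-\pi\sqrt2}.$$

Let $\Pi$ project onto the first $k+1$ filters of $Z^-$. Truncation does not increase distances, so

$$\mathcal E_T(V)\le\operatorname{tr}\big((I-\Pi)Z\big)\le\operatorname{tr}\big((I-\Pi)Z^-\big)=\sum_{j>k}\lambda_{2j}\le\sum_{j>k}\sigma_j(Z).$$

Finally, $\sigma_j(Z_T)\le\sigma_j(Z)$ for all $j$, and

$$\operatorname{tr}Z-\operatorname{tr}Z_T=\int_0^1\frac{1-\alpha}{1+\alpha}\,\alpha^{2T}\,d\alpha\le\frac1{4T^2}. \qquad∎$$

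#### Proof of Lemma 1

Write $\varepsilon=1/a\le1/4$, and note that $L>3.46$.

*The constant $\beta$.* We use the identity

$$\operatorname{arccosh}(1/s)=\log\frac2s+\log\frac{1+\sqrt{1-s^2}}2. \tag{8}$$

Together with $\int_0^{\pi/2}\log\sin t\,dt=-\frac\pi2\log2$, it places the right side of (1) in $[(L-\varepsilon^2)/2,\,L/2]$. The left side equals $\varepsilon(\beta-c)I$, where $0\le c\le\frac12$ and $\frac\pi2\le I\le\frac\pi2(1-\varepsilon^2)^{-1}$. Since $(L+1)\varepsilon\le\pi/2$, it follows that

$$|\beta/a-L/\pi|\le\varepsilon/2. \tag{9}$$

*Positivity.* The function $N$ is even. For $0\le\xi\le1$, we have $\frac2\pi\xi\coth\xi<0.84<\beta/a$. For $\xi\ge1$, we have $\xi\coth\xi\le\xi+0.32$. With $t=2\xi-L$, (9) then gives

$$N/a\ \ge\ e^t-\frac t\pi-\frac{0.64}\pi-\frac{3\varepsilon}4\ >\ 0,$$

because $e^t-t/\pi\ge(1+\log\pi)/\pi>0.68$.

*The total phase.* Write $\Phi=\frac\beta aP-\frac2\pi Q+\frac12U$, where

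$$P=\int_0^{\xi_0}\frac aR\,d\xi,\qquad Q=\int_0^{\xi_0}\frac{a\,\xi\coth\xi}R\,d\xi,\qquad U=\int_0^{\xi_0}\frac{\sinh^2\xi}R\,d\xi .$$

With $s=\varepsilon\sinh^2\xi$, we have $d\xi=ds/(2\sqrt{s(s+\varepsilon)})$ and $R=a\sqrt{1-s^2}$.

For $P$, let $g(s)=(1-s^2)^{-1/2}-1$. Then

$$P=\xi_0+\int_0^1\frac{g(s)\,ds}{2\sqrt{s(s+\varepsilon)}},\qquad \int_0^1\frac gs\,ds=\log2,\qquad\int_0^1\frac g{s^2}\,ds=1.$$

Moreover,

$$0\le\frac1s-\frac1{\sqrt{s(s+\varepsilon)}}\le\frac\varepsilon{2s^2},\qquad 0\le\xi_0-\tfrac12\log(4a)\le\frac\varepsilon4 .$$

Hence $|P-L/2|\le\varepsilon/4$.

For $U$, the inequality $0\le\sqrt{s(s+\varepsilon)}-s\le\varepsilon/2$ gives $0\le\pi/4-U\le\varepsilon P/2$.

For $Q$, integration by parts gives $2Q=\int_0^{\xi_0}\operatorname{arccosh}(a/\sinh^2\xi)\,d\xi$. So $a\,dQ/da=P/2$, and $Q-L^2/8$ is within $\varepsilon/8$ of its limit as $a\to\infty$. To find that limit, apply (8) with $\log(2/s)=L-2\xi-2\log(1-e^{-2\xi})$:

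$$2Q=\frac{L^2-\log^22}4+\frac{\pi^2}6+\frac12\int_0^1\log\frac{1+\sqrt{1-s^2}}2\,\frac{ds}s+o(1).$$

The substitution $s=2\sqrt t/(1+t)$ evaluates the integral as $\frac12\log^22-\pi^2/24$. Thus $|Q-L^2/8-7\pi^2/96|\le\varepsilon/8$.

The main terms of $\Phi$ add up to $L^2/(4\pi)-\pi/48$. By (9) and the three estimates above, the error is at most

$$\varepsilon\Big(\frac{3P}4+\frac{L+1}{4\pi}\Big)\le\frac{\varepsilon L}2. \qquad∎$$

The two main terms agree with the perturbative Fermi-gas prediction for $N_f=4$ in [7, 8].

## What is proved

1. All eigenvalues and unit eigenvectors of the semi-infinite matrices $Z^-$, $Z^+$ and $G$ are given by Theorem 1.
2. For $-1<\theta<3/2$, the filters of $Z^{[\theta]}$ have generating functions expressible by quadratures if and only if $\theta=\pm1/2$.
3. For $\theta>-1$, no filter of $Z^{[\theta]}$ satisfies a nontrivial polynomial recurrence. This concerns exact equations, and does not rule out the approximate use of ODE filters suggested in [1].
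4. At every horizon $T$, one additional explicit filter matches the optimal mean-square reconstruction error up to $1/(4T^2)$. No formula for the eigenvectors of the finite matrix $Z_T$ is claimed.
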